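# Token Perturbation Saves a Factor exp(Θ(βL)) of the Corpus Needed to Extrapolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed language model edits its prefix at random before predicting the next token. Cen, Zhu, Shen and Shi (2026) proved that such models extrapolate if every unseen prefix is perturbed exactly like some training prefix, and bounded the extrapolation uncertainty otherwise. For token replacement at intensity $\beta\le 1/2$, their condition fails and their bound is trivial as soon as one prefix is unseen. We show that extrapolation nevertheless occurs at every positive intensity. For prefixes of length $L$ over a fixed vocabulary of $q$ tokens, under uniform replacement with $\beta\le1/4$, the smallest corpus that makes the global uncertainty small has size $q^L\exp\{-\Theta(\beta L)\}$, and a random corpus attains this order. The underlying pointwise guarantee is non-asymptotic, holds for every base model class, allows dependent tokens, and also covers insertion, deletion and swap. For uniform replacement with $\beta<1/2$, we further find the greatest distance at which extrapolation is possible, with its exact constant and Gaussian profile. Finally, a single-token criterion decides which tokenwise perturbers help at all.

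*Keywords and phrases:* Extrapolation, language models, optimal recovery, perturbation, sample complexity.

## 1 Introduction

### 1.1 Overview

A corpus contains very few of the prefixes on which a language model will be queried. Two models can agree on all observed prefixes and still give opposite answers on a new one. The largest such disagreement is the *extrapolation uncertainty* of the model class. For an unrestricted class it equals one.

Cen et al. (2026a) proposed to pass the prefix through a random perturbation $T$ during both training and generation. They showed that this can reduce the uncertainty whatever the base class. We ask how large the reduction is for the usual perturbations, which edit a small fraction $\beta$ of the tokens.

The answer is an effective corpus size. Suppose that $n$ prefixes are drawn from a language $P^*$. Without perturbation, the prediction at $x$ is determined only once $x$ has been observed, which requires $nP^*(x)\gtrsim1$. With token replacement, and under a regularity condition on $P^*$, the threshold becomes
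$$
nP^*(x)\approx\exp\{-\Theta(\beta L)\}.
$$

### 1.2 Motivation

Write $T_x$ for the law of the perturbed version of $x$, and $\mathcal X$ for the training support. Cen et al. (2026a) give two guarantees that hold for every base class.

- Their Theorem 4 gives zero uncertainty if each $T_x$ equals $T_z$ for some $z\in\mathcal X$.
- Their Theorem 3 bounds the uncertainty within distance $\delta$ of $\mathcal X$ by $2\eta_T(\delta)$, where
$$
\eta_T(\delta)=\sup_{x:\,d(x,\mathcal X)\le\delta}\ \min_{z\in\mathcal X}\mathbb{TV}(T_x,T_z).
$$

Under an identifiability condition, their Theorem 2 also gives the contraction factor $2\alpha(T)$, where $\alpha(T)=\sup_{x,z}\mathbb{TV}(T_x,T_z)$.

Now let each token be resampled independently with probability $\beta$. A position where $x$ and $z$ differ already gives $\mathbb{TV}(T_x,T_z)\ge1-\beta$. If any prefix is unseen, the condition of their Theorem 4 therefore fails, and both $\eta_T(1)$ and $\alpha(T)$ are at least $1-\beta$. The bounds are thus trivial for $\beta\le1/2$, whereas their main experiments use intensity $0.025$.

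These bounds compare a test prefix with one training prefix at a time. We obtain our guarantees by combining exponentially many training prefixes, with weights of both signs.

### 1.3 Related works

Extrapolation uncertainty was introduced for regression by Shen and Meinshausen (2025) and adapted to language models by Cen et al. (2026a). The follow-up by Cen et al. (2026b) learns the perturber and proves consistency and rates for the parameter estimator. To our knowledge, the bounds in Section 1.2 remain the best available on the uncertainty itself. Weinberger (2026) finds exponential sampling thresholds on the Boolean cube for a different problem, noisy regression in subspaces of low-degree polynomials.

Our proofs borrow from three lines of work. The first is optimal recovery (Micchelli and Rivlin, 1977). Proposition 1 is an instance of its classical duality, and is only our starting point.

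The second is approximation by random samples. Soft covering approximates the output law of a channel by a mixture over random inputs (Wyner, 1975; Cuff, 2013). We must approximate the output law of a *single* unseen input, for which mixtures fail (Remark 1). We use importance sampling with a ridge trade-off, as in kernel quadrature (Bach, 2017).

The third is population recovery. The reduction to generating functions in Lemma S1 follows Moitra and Saks (2013) and Polyanskiy et al. (2017). A set that is likely under noise from one string and unlikely under noise from distant strings is used by Lovett and Zhang (2015) and De et al. (2016). The proof of Theorem 2 starts from a different set with this purpose. The bounded inverse of the erasure channel at rates up to $1/2$ was observed by Dvir et al. (2012). Theorem 3 also uses powers of a Blaschke factor, whose coefficients are well studied (e.g., Szehr and Zarouf, 2020). We prove all the estimates that we need.

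### 1.4 Contribution and organization

We establish four properties.

1. *Extrapolability* replaces exact matching of perturbations by a condition that the standard edits satisfy at arbitrarily small intensity. It yields an exponential gain in corpus size (Theorem 1).
2. *Optimality* gives a converse of the same order $\beta L$ in the exponent. For uniform replacement it applies to every corpus, however designed (Theorem 2 and Corollary 1).
3. *Reach* gives the exact limit of the smallest possible uncertainty at distance $\delta$ (Theorem 3).
4. A *dichotomy* separates the tokenwise perturbers that allow an exponential gain from those that allow none (Theorem 4).

Section 2 describes the models. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Methodology

### 2.1 Models and training

Let $\mathcal V$ be a vocabulary of $q\ge2$ tokens. The prefix space is $\mathcal X^*=\mathcal V^L$, with Hamming distance $M$. For insertion and deletion we instead take all finite strings, with any metric. A *perturber* is a Markov kernel $T$ from $\mathcal X^*$ to a countable set $\widetilde{\mathcal X}$. For a bounded function $f$ and a finitely supported signed measure $\nu$, write
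$$
T_x=T(\cdot\mid x),\qquad Tf(x)=\sum_yT_x(y)f(y),\qquad \nu T=\sum_z\nu(z)T_z.
$$

A base model $P$ assigns a next-token law $P(\cdot\mid y)$ to each $y\in\widetilde{\mathcal X}$. Its perturbed version is
$$
(TP)(\cdot\mid x)=\sum_yT_x(y)P(\cdot\mid y).
$$
A base class $\mathcal P^{\rm base}$ gives the class $\mathcal P^{\rm perturb}=\{TP:P\in\mathcal P^{\rm base}\}$.

Training enters only through a finite nonempty support $\mathcal X\subseteq\mathcal X^*$. A *corpus of size $n$ sampled from $P^*$* is the set of values of $n$ independent draws from $P^*$. For $\kappa\in(0,1]$, we call a law $P^*$ on $\mathcal V^L$ *$\kappa$-regular* if $P^*(z)\ge\kappa P^*(x)$ whenever $M(x,z)=1$. For example, a bigram language whose initial and transition probabilities are all at least $\pi>0$ is $\pi^2$-regular for every $L$.

### 2.2 Perturbation design

Fix $\beta\in(0,1)$ and a law $Q_0$ on $\mathcal V$ with $p:=\max_vQ_0(v)<1$. We consider the following versions of the usual edits (Wei and Zou, 2019). All random choices are independent.

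- *Replacement:* each token is, with probability $\beta$, redrawn from $Q_0$. It is *uniform* if $Q_0$ is uniform.
- *Synonym replacement:* $\mathcal V$ is partitioned into classes, and each token is, with probability $\beta$, redrawn uniformly from its class.
- *Insertion:* before each token, $k\ge0$ draws from $Q_0$ are inserted with probability $(1-\beta)\beta^k$.
- *Deletion:* each token is removed with probability $\beta$.
- *Swap:* each pair $(x_{2i-1},x_{2i})$ is reversed with probability $\beta\le1/2$.
- *Masking:* each token is, with probability $\beta$, replaced by a fixed symbol outside $\mathcal V$.

A perturber is *tokenwise* if $T=W^{\otimes L}$ for a kernel $W$ from $\mathcal V$ to a finite alphabet.

## 3 Theoretical analysis

We first reduce the uncertainty to an approximation problem, and then solve that problem for the perturbers above.

### 3.1 Definition and basic properties

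Let $\mathbb{TV}_x(P,P')$ be the total variation distance between $P(\cdot\mid x)$ and $P'(\cdot\mid x)$, and let $d(x,\mathcal X)=\min_{z\in\mathcal X}M(x,z)$.

**Definition 1** (Cen et al., 2026a). For $0\le\delta\le\infty$, the *extrapolation uncertainty* $\mathcal U_{\mathcal P}(\delta)$ is the supremum of $\mathbb{TV}_x(P,P')$ over all $x$ with $d(x,\mathcal X)\le\delta$ and all $P,P'\in\mathcal P$ that coincide on $\mathcal X$. Its value at $\delta=\infty$ is the *global* uncertainty. The class is *extrapolable* if that value is zero.

Define
$$
u(x)=\min_{w\in\mathbb R^{\mathcal X}}\Big\|T_x-\sum_{z\in\mathcal X}w_zT_z\Big\|_1,
\qquad
\overline{\mathcal U}(\delta)=\sup_{x:\,d(x,\mathcal X)\le\delta}u(x).
$$
Clearly $0\le u\le1$, and enlarging $\mathcal X$ cannot increase $u$.

**Proposition 1** (Exact uncertainty).

(i) $u(x)=\max\{Tf(x):\|f\|_\infty\le1,\ Tf=0\text{ on }\mathcal X\}$.

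(ii) $u(x)$ is the maximum of $\mathbb{TV}_x(TP,TP')$ over all base models with $TP=TP'$ on $\mathcal X$. Hence $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le\overline{\mathcal U}(\delta)$ for every base class, with equality for the unrestricted class.

(iii) $\mathcal P^{\rm perturb}$ is extrapolable for every base class if and only if every $T_x$ lies in the linear span of $\{T_z:z\in\mathcal X\}$.

(iv) Suppose that $\widetilde{\mathcal X}=\mathcal X^*$, and that two models in $\mathcal P^{\rm base}$ agree on $\mathcal X$ whenever their perturbed versions do. Then
$$
\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le\overline{\mathcal U}(\delta)\,\mathcal U_{\mathcal P^{\rm base}}(\infty).
$$

Taking $w$ to be a point mass gives $\overline{\mathcal U}(\delta)\le2\eta_T(\delta)\le2\alpha(T)$, which recovers Theorems 1–4 of Cen et al. (2026a). By (ii) and (iv), each upper bound on $\overline{\mathcal U}$ below serves both as a robustness bound and as a contraction factor.

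The replacement kernel is invertible, so (iii) rules out perfect extrapolation for the unrestricted class unless $\mathcal X=\mathcal X^*$. The question is therefore when $u$ is small.

### 3.2 Extrapolation guarantees of the perturbed model class

Our condition asks that a prefix admit many separate edits, each of which the perturber partly conceals.

**Assumption 1** (Hidden edits at $x$). There are an integer $m$, constants $\omega,\kappa\in(0,1]$, and laws $\nu_J$ on $\mathcal X^*$ indexed by $J\subseteq\{1,\dots,m\}$. These laws have finite, pairwise disjoint supports, $\nu_\emptyset$ is the point mass at $x$, and the following hold.

(i) There are laws $B_i\ll A_i$ on countable sets, with $\sum_yB_i(y)^2/A_i(y)\le1/\omega$, and a single Markov kernel $\Psi$, such that for every $J$,
$$
\nu_JT=(C_1\otimes\dots\otimes C_m)\Psi,\qquad
C_i=\begin{cases}B_i,&i\in J,\\ A_i,&i\notin J.\end{cases}
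$$

(ii) $P^*(z)\ge\kappa^{|J|}P^*(x)>0$ for every $z$ in the support of $\nu_J$.

Here $\nu_J$ is the law of $x$ after the edits in $J$ have been made. The case $\omega=1$ means that an edit leaves the perturbation law unchanged, in the spirit of the earlier matching condition. We allow any $\omega>0$. Proposition 2 below shows that $\omega$ is of order $\beta$ for the standard edits. Part (ii) says that each edit reduces the probability of the prefix by at most a constant factor. It constrains the language only along these edits.

**Theorem 1** (Extrapolability). Let Assumption 1 hold at $x$, and let $\mathcal X$ be a corpus of size $n$ sampled from $P^*$. Then
$$
\mathbb E\,u(x)^2\le\frac12\Big\{nP^*(x)\,e^{\kappa\omega m/4}\Big\}^{-1/2}.
$$

The quantity $nP^*(x)$ is the expected number of occurrences of $x$ in the corpus. Perturbation multiplies it by a factor exponential in the number of hidden edits. The uncertainty at $x$ can thus be exponentially small even when $x$ is exponentially unlikely to have been seen.

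The next result limits this gain. A Hamming ball of radius $\beta L$ has log-volume of order at least $\beta L\log(1/\beta)$, so one might expect a gain of that size. The logarithmic factor cannot be attained.

**Theorem 2** (Optimality). Let $0<\beta\le1/4$ and $T=W^{\otimes L}$, where $W$ is any kernel from $\mathcal V$ to $\mathcal V$ with $W(v\mid v)\ge1-\beta$ for all $v$. Fix $x$, $N>0$ and $\kappa\in(0,1]$. Let $\mathcal X$ be any random support with $\mathbb P(z\in\mathcal X)\le N\kappa^{-M(x,z)}$ for all $z$. Then
$$
\mathbb E\{1-u(x)\}\le2e^{-\beta L/3}+Ne^{C\beta L},
$$
where
$$
C=7+2\log\Big(1+\frac1\kappa\Big)+\frac{5\log(q/\kappa)}{\log\{1/(2\beta)\}}.
$$

No independence is required of the corpus. A sample from a $\kappa$-regular language satisfies the hypothesis with $N=nP^*(x)$. A random translate of a fixed corpus also satisfies it, which gives the following two-sided statement on the global uncertainty.

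**Corollary 1** (Corpus size). Let $T$ be uniform replacement and $\varepsilon\in(0,1)$.

(i) For every $\beta\in(0,1)$, a uniformly sampled corpus of size
$$
n\ge\lceil2L\log_2q\rceil\,\big\lceil\varepsilon^{-4}q^Le^{-\beta L/8}\big\rceil
$$
has $\overline{\mathcal U}(\infty)\le\varepsilon$ with probability at least $1-q^{-L}$.

(ii) If $\beta\le1/4$, every support with $\overline{\mathcal U}(\infty)\le\varepsilon$ satisfies
$$
|\mathcal X|\ge\big(1-\varepsilon-2e^{-\beta L/3}\big)q^Le^{-C_1\beta L},
\qquad C_1=9+\frac{5\log q}{\log\{1/(2\beta)\}}.
$$

Consequently, for fixed $q$, $\varepsilon$ and $\beta\le1/4$, the smallest size $n_L^*$ of such a support obeys
$$
\frac\beta8\le\liminf_{L\to\infty}\frac1L\log\frac{q^L}{n_L^*}
\le\limsup_{L\to\infty}\frac1L\log\frac{q^L}{n_L^*}\le C_1\beta.
$$

For fixed $q$, the constant $C_1$ is bounded uniformly in $\beta$. More generally, $C_1\le9+10K$ whenever $q\le\beta^{-K}$. Taking $\varepsilon=e^{-\beta L/64}$ in (i) shows that an exponentially small fraction of the prefixes determines the predictions at *all* prefixes, up to an exponentially small error.

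For a non-uniform language, the entropy rate takes the place of $\log q$.

**Corollary 2** (Extrapolation below the entropy rate). Fix $q$, $\kappa$ and a replacement perturber. For each $L$, let $P^*$ be $\kappa$-regular, let $\mathcal X$ be a corpus of size $n$ sampled from $P^*$, and let $X\sim P^*$ be independent of it. Suppose that $L^{-1}\log n\to R$ and that $-L^{-1}\log P^*(X)\to h$ in probability.

(i) If $R>h-\kappa(1-p)\beta/4$, then $u(X)\to0$ in probability.

(ii) If $\beta\le1/4$ and $R<h-C\beta$, with $C$ as in Theorem 2, then $u(X)\to1$ in probability.

Without perturbation, the threshold is $R=h$.

We next ask how far from the support a guarantee can extend. For an integer $1\le\delta\le L$, let $\mathcal U_L^{\rm best}(\delta)$ be the minimum of $\overline{\mathcal U}(\delta)$ over all supports that leave some prefix at distance exactly $\delta$. Let $\Phi$ be the standard normal distribution function.

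**Theorem 3** (Reach). Let $T$ be uniform replacement, with $q\ge2$ and $\beta\in(0,1/2)$ fixed. Put $a=\beta(1-1/q)$. As $L\to\infty$, uniformly in $1\le\delta\le L$,
$$
\mathcal U_L^{\rm best}(\delta)=\Phi\left(\frac{(1-2\beta/q)\,\delta-aL}{\sqrt{a(1-a)L}}\right)+o(1).
$$
The complement of an open Hamming ball of radius $\delta$ attains this value up to $o(1)$.

The uncertainty thus passes from zero to one in a window of order $\sqrt L$ around
$$
\delta^*=\frac{\beta(q-1)}{q-2\beta}\,L.
$$
Beyond this window, no corpus gives a nontrivial guarantee for the unrestricted class. The reach $\delta^*$ strictly exceeds $aL$, the mean number of tokens that the perturber changes.

Not every random edit helps. For a tokenwise perturber with rows $W_v=W(\cdot\mid v)$, define the single-token uncertainty
$$
u_1(v)=\min_w\Big\|W_v-\sum_{v'\ne v}w_{v'}W_{v'}\Big\|_1\in[0,1].
$$

**Theorem 4** (Dichotomy). Let $T=W^{\otimes L}$.

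(i) If $u_1(v)=1$ for all $v$, then $u(x)=1$ for every $L$, every $\mathcal X$ and every $x\notin\mathcal X$.

(ii) Otherwise there is $c_W>0$ such that, for every $L$, some support satisfies $|\mathcal X|\le2q^Le^{-c_WL}$ and $\overline{\mathcal U}(\infty)\le e^{-c_WL}$.

Masking falls under (i) if $\beta\le1/2$, and under (ii) if $\beta>1/2$.

We finish by verifying the condition of Theorem 1.

**Proposition 2** (Standard edits are hidden). For every prefix $x$ of length $L$, Assumption 1(i) holds with the following values.

| Perturber | Edit $i$ | $m$ | $\omega$ |
|---|---|---|---|
| Replacement | change $x_i$ | $L$ | $\beta(1-p)$ |
| Synonym replacement | change $x_i$ within its class | number of positions with a synonym | $\beta/2$ |
| Insertion | insert a token other than $x_i$ before $x_i$ | $L$ | $\beta(1-p)/2$ |
| Deletion | delete $x_{2i-1}$ | number of $i$ with $x_{2i-1}\ne x_{2i}$ | $\beta$ |
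| Swap | reverse $(x_{2i-1},x_{2i})$ | number of $i$ with $x_{2i-1}\ne x_{2i}$ | $\beta$ |

The same holds for any subset of these edits, with $m$ its size. In the first two rows, Assumption 1(ii) holds for every $\kappa$-regular language.

**Remark 1.** Signed weights are essential, and so is precise agreement on the support. Under uniform replacement, if $Y\sim T_z$, then $M(x,Y)$ has mean $aL+(1-\beta)M(x,z)$. Suppose $d(x,\mathcal X)\ge\gamma L$ for a constant $\gamma>0$, as holds for most $x$ when $\mathcal X$ has exponentially small density. Let $f$ be the indicator of the ball about $x$ of radius $\{a+(1-\beta)\gamma/2\}L$. By Hoeffding's inequality, $Tf(x)$ is exponentially close to one, while $Tf$ is exponentially small on $\mathcal X$. Thus no mixture of the $T_z$, $z\in\mathcal X$, approximates $T_x$. The same $f$ shows that Corollary 1(i) would fail if Definition 1 allowed a fixed positive disagreement on $\mathcal X$.

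## 4 Concluding remarks

Token replacement at a small intensity $\beta$ reduces the corpus needed for extrapolation by a factor $\exp\{\Theta(\beta L)\}$. Like the notion of uncertainty that they concern, our results describe identification from exact agreement on the support. They do not describe estimation from noisy next-token counts, and the required corpus remains exponentially large for an unrestricted base class.

Several questions remain open. We have not found the constant in the exponent of Corollary 1, or the reach for $\beta\ge1/2$. Our converse covers tokenwise perturbers only. Our insertion perturber draws from a fixed law, whereas the one implemented by Cen et al. (2026a) inserts synonyms of tokens in the prefix.

---

# Supplement

## S1 Auxiliary results and all the proofs

### S1.1 Additional results and discussion

The three lemmas below are used only for Theorem 3. In them, $T$ is uniform replacement with fixed $q$ and $\beta<1/2$. Put
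$$
a=\beta\Big(1-\frac1q\Big),\qquad b=\frac\beta q,\qquad \lambda=\frac b{1-b},\qquad c=\frac{1-\lambda}{1+\lambda}=1-2b,
$$
$$
\sigma=\sqrt{a(1-a)L},\qquad t_L(\delta)=\frac{c\delta-aL}{\sigma},\qquad \mathsf B(\zeta)=\frac{\zeta+\lambda}{1+\lambda\zeta}.
$$
Since $0<b<1/4$, we have $3b-4b^2<1/2$. Hence $c^2-a=1-\beta-3b+4b^2>0$, that is,
$$
a<c^2<c<1.\tag{S1}
$$

We identify a Laurent series on the unit circle with its coefficient sequence. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ refer to that sequence. As $|\mathsf B|=1$ on the circle, multiplication by $\mathsf B$ preserves inner products.

Let $r_L(\delta)$ be the value of $u(x)$ for the support $\{z:M(x,z)\ge\delta\}$. By symmetry it does not depend on $x$.

**Lemma S1** (Radial reduction). Let $F(\zeta)=(1-a+a\zeta)^L$. Let $\mathcal I$ be the space of real polynomials of degree at most $L$ that are divisible by $(\zeta+\lambda)^\delta$. Then $r_L(\delta)=\min_{Q\in\mathcal I}\|F-Q\|_1$.

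**Lemma S2** (Approximate shift). Fix a real function $g\in C_c^\infty(\mathbb R)$. Put $G(\zeta)=\sum_{k\in\mathbb Z}g(k/\sigma)\zeta^k$ and $\tau=\lfloor c\delta\rfloor$. As $L\to\infty$, uniformly in $1\le\delta\le L$,
$$
\|\mathsf B^\delta G-\zeta^\tau G\|_1=O(1),\qquad
\|\mathsf B^\delta G-\zeta^\tau G\|_\infty=O(1/\sigma).
$$

**Lemma S3** (Profile at the centre). $\max_{1\le\delta\le L}|r_L(\delta)-\Phi(t_L(\delta))|\to0$.

Lemma S2 says that multiplication by $\mathsf B^\delta$ moves a slowly varying sequence by $c\delta$ places. This is the origin of the factor $1-2\beta/q$ in Theorem 3.

### S1.2 Proofs of lemmas

**Proof of Lemma S1.** The Hamming isometries fixing $x$ commute with $T$ and act transitively on each sphere about $x$. By convexity, the optimal weights may be taken constant on spheres. The residual is then constant on spheres, so its $\ell^1$ norm equals that of its image under $y\mapsto M(x,y)$.

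If $M(x,z)=j$, the image of $T_z$ has generating function
$$
(1-a+a\zeta)^{L-j}\{b+(1-b)\zeta\}^j.
$$
The two linear factors are linearly independent, because $1-a-b=1-\beta\ne0$. For $j=\delta,\dots,L$, these polynomials are therefore $L-\delta+1$ independent elements of $\mathcal I$, and they span it. The case $j=0$ gives $F$. ∎

**Proof of Lemma S2.** Assume $\sigma\ge1$. Let $\zeta=e^{i\theta}$ with $|\theta|\le\pi$, and put $\rho=1+\sigma|\theta|$. Write $\mathsf B(e^{i\theta})=e^{i\varphi(\theta)}$, where $\varphi$ is smooth and odd and $\varphi'(0)=c$. Since $\delta=O(\sigma^2)$,
$$
|\delta\varphi'(\theta)-\tau|\le1+O(\delta\theta^2)=O(\rho^2).
$$
Thus $\Delta=\mathsf B^\delta\zeta^{-\tau}-1$, which vanishes at $\theta=0$, satisfies $|\partial_\theta\Delta|=O(\rho^2)$ and $|\Delta|=O(\rho^3/\sigma)$.

The series $(1-\zeta)^5G$ has $O(\sigma)$ nonzero coefficients, each $O(\sigma^{-5})$. Together with $|G|=O(\sigma)$, this gives $|G|=O(\sigma\rho^{-5})$. The same bound applied to $y\mapsto yg(y)$ gives $|\partial_\theta G|=O(\sigma^2\rho^{-5})$. Hence $E=\Delta G$ satisfies
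$$
|E|=O(\rho^{-2}),\qquad|\partial_\theta E|=O(\sigma\rho^{-2}).
$$
Integrating over $\theta$ shows that every coefficient $E_k$ is $O(1/\sigma)$. Parseval's identity gives $\sum_k(1+k^2/\sigma^2)E_k^2=O(1/\sigma)$. As $\sum_k(1+k^2/\sigma^2)^{-1}=O(\sigma)$, the Cauchy–Schwarz inequality yields $\|E\|_1=O(1)$. Multiplying by $\zeta^\tau$ changes neither norm. ∎

**Proof of Lemma S3.** The function $r_L$ is nondecreasing, with values in $[0,1]$. The function $t_L$ increases in steps of size $o(1)$, and by (S1), $t_L(1)\to-\infty$ and $t_L(L)\to\infty$. It therefore suffices to prove $r_L(\delta)\to\Phi(t)$ along any sequence with $t_L(\delta)\to t\in\mathbb R$. Along such a sequence, $\delta/L\to a/c$.

*Lower bound.* Take $0\le g\le1$ supported in $(-\infty,0)$, so that $G$ contains only negative powers. For $Q\in\mathcal I$, the function $Q/\mathsf B^\delta$ is a polynomial. Therefore
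$$
\langle Q,\mathsf B^\delta G\rangle=\langle Q/\mathsf B^\delta,G\rangle=0.
$$
Let $K\sim\mathrm{Bin}(L,a)$ and $Z\sim N(0,1)$. By Lemmas S1 and S2 and the central limit theorem,
$$
\{1+o(1)\}\,r_L(\delta)\ge\langle F,\mathsf B^\delta G\rangle
=\mathbb E\,g\Big(\frac{K-\tau}\sigma\Big)+o(1)\to\mathbb E\,g(Z-t).
$$
Letting $g$ increase to the indicator of $(-\infty,0)$ gives $\liminf r_L(\delta)\ge\Phi(t)$.

*Upper bound.* Now take $g$ supported in $(0,\infty)$, and set $V=\sigma^{-1}\mathsf B^\delta G$. This function is analytic for $|\zeta|<1/\lambda$ and vanishes to order at least $\delta$ at $-\lambda$. By Lemma S2 and the de Moivre–Laplace local limit theorem,
$$
\|F-V\|_1\to\int_{\mathbb R}|\Phi'(y+t)-g(y)|\,dy.\tag{S2}
$$
The infimum of the right side over such $g$ is $\Phi(t)$. It remains to approximate $V$ by an element of $\mathcal I$.

For $0\le j<\delta$, let $e_j=\sqrt{1-\lambda^2}\,\mathsf B^j/(1+\lambda\zeta)$. For any real power series $Q$ analytic on the closed unit disc,
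$$
\langle\mathsf B^jQ,e_j\rangle=\sqrt{1-\lambda^2}\,Q(-\lambda).
$$
It follows that the $e_j$ are orthonormal. It also follows, by induction on $j$, that such a series is orthogonal to all of them exactly when it vanishes to order at least $\delta$ at $-\lambda$.

For $1<R<1/\lambda$, the identity $|\mathsf B|^2-1=(1-\lambda^2)(|\zeta|^2-1)/|1+\lambda\zeta|^2$ gives
$$
\log\max_{|\zeta|=R}|\mathsf B|=\log\frac{R-\lambda}{1-\lambda R}=\frac{R-1}c+O\{(R-1)^2\}\quad\text{as }R\downarrow1.
$$
By (S1), $\delta/(cL)\to a/c^2<1$. We can thus fix $R>1$ so that $R^{-L}\max_{|\zeta|=R}|\mathsf B|^\delta$ is exponentially small in $L$. Also, $|G|\le e^{O(\sqrt L)}$ on this circle. Let $\Pi$ denote truncation to degree $L$. Cauchy's estimates show that $\|V-\Pi V\|_1$ and $\max_j\|e_j-\Pi e_j\|_1$ are exponentially small.

Since $\delta\le L$, the matrix $(\langle\Pi e_j,e_k\rangle)_{j,k<\delta}$ is exponentially close to the identity in operator norm. The vector $(\langle\Pi V,e_k\rangle)_{k<\delta}$ is exponentially small, because $V$ is orthogonal to each $e_k$. So there is an exponentially small vector $\gamma$ such that
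$$
Q=\Pi\Big(V-\sum_{j<\delta}\gamma_je_j\Big)
$$
is orthogonal to every $e_k$. Then $Q\in\mathcal I$, and
$$
\|Q-V\|_1\le\|V-\Pi V\|_1+\sqrt{L+1}\,\|\gamma\|_2\to0.
$$
With (S2) and Lemma S1, this gives $\limsup r_L(\delta)\le\Phi(t)$. ∎

### S1.3 Proofs of theorems

**Proof of Theorem 1.** Put $N=nP^*(x)$. For a signed measure $\xi\ll T_x$, define the Hilbert norm $\|\xi\|_x^2=\sum_y\xi(y)^2/T_x(y)$. The Cauchy–Schwarz inequality gives $\|\xi\|_1\le\|\xi\|_x$.

*Step 1: a product bound.* Let $A=\bigotimes_iA_i$, so that $T_x=A\Psi$. For a signed measure $\xi\ll A$, Cauchy–Schwarz gives
$$
(\xi\Psi)(y)^2\le T_x(y)\sum_{y'}\frac{\xi(y')^2}{A(y')}\Psi(y\mid y').
$$
Hence $\|\xi\Psi\|_x^2\le\sum_{y'}\xi(y')^2/A(y')$.

In the inner product with weight $1/A_i$, the Gram matrix of $(A_i,B_i)$ is bounded, in the semidefinite order, by
$$
\Gamma_1=\begin{pmatrix}1&1\\1&1/\omega\end{pmatrix}.
$$
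Tensor products preserve this order on positive semidefinite matrices. With $\Gamma=\Gamma_1^{\otimes m}$, every real vector $w=(w_J)$ therefore satisfies
$$
\Big\|\sum_Jw_J\nu_JT\Big\|_x^2\le w^\top\Gamma w.\tag{S3}
$$
Each $\nu_JT$ is absolutely continuous with respect to $T_x$. Hence so is $T_z$, for $z$ in the support of $\nu_J$. The $T_z$ have nonnegative inner products, so
$$
\sum_z\nu_J(z)^2\|T_z\|_x^2\le\|\nu_JT\|_x^2\le\omega^{-|J|}.\tag{S4}
$$

*Step 2: sampling.* Fix $w$ and let $\nu=\sum_Jw_J\nu_J$. From the sampled prefixes $Z_1,\dots,Z_n$, form
$$
\widehat T=\frac1n\sum_{k=1}^n\frac{\nu(Z_k)}{P^*(Z_k)}\,T_{Z_k}.
$$
This lies in the span of $\{T_z:z\in\mathcal X\}$ and has mean $\nu T$. The supports of the $\nu_J$ are disjoint, so Assumption 1(ii) and (S4) give
$$
\mathbb E\|\widehat T-\nu T\|_x^2
\le\frac1n\sum_Jw_J^2\sum_{z:\,\nu_J(z)>0}\frac{\nu_J(z)^2\|T_z\|_x^2}{P^*(z)}
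\le\frac1N\sum_Jw_J^2(\kappa\omega)^{-|J|}.
$$
Let $D=\operatorname{diag}\{1,1/(\kappa\omega)\}^{\otimes m}$, and let $\mathbf e$ be the coordinate vector of $J=\emptyset$. Bounding the squared bias by (S3), we obtain
$$
\mathbb E\,u(x)^2\le(\mathbf e-w)^\top\Gamma(\mathbf e-w)+N^{-1}w^\top Dw.\tag{S5}
$$

*Step 3: optimization.* We have $D^{1/2}\mathbf e=\mathbf e$ and
$$
H:=D^{-1/2}\Gamma D^{-1/2}=H_1^{\otimes m},\qquad
H_1=\begin{pmatrix}1&\sqrt{\kappa\omega}\\\sqrt{\kappa\omega}&\kappa\end{pmatrix}.
$$
Choose $w=D^{-1/2}NH(I+NH)^{-1}\mathbf e$. The right side of (S5) becomes $\mathbf e^\top H(I+NH)^{-1}\mathbf e$. Since $t/(1+Nt)\le\frac12\sqrt{t/N}$ for $t\ge0$,
$$
\mathbb E\,u(x)^2\le\frac{\mathbf e^\top H^{1/2}\mathbf e}{2\sqrt N}
=\frac{\{(H_1^{1/2})_{11}\}^m}{2\sqrt N}.
$$
Let $s=\sqrt{\det H_1}=\sqrt{\kappa(1-\omega)}\le1$. The Cayley–Hamilton theorem gives $H_1^{1/2}=(H_1+sI)/\sqrt{1+\kappa+2s}$. Thus
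$$
\{(H_1^{1/2})_{11}\}^2=\frac{(1+s)^2}{1+\kappa+2s}
=1-\frac{\kappa\omega}{1+\kappa+2s}\le e^{-\kappa\omega/4},
$$
which completes the proof. ∎

**Proof of Theorem 2.** Put $\Lambda=\beta L$, and define $r>0$ by $(2\beta)^r=2^{-7\Lambda}$. Let
$$
s(y,z)=\#\{i:z_i\ne x_i,\ z_i\ne y_i\},
$$
$$
S=\{y:M(x,y)\le2\Lambda\ \text{ and }\ s(y,z)>r\text{ for all }z\in\mathcal X\}.
$$
If $x\in\mathcal X$, then $S$ is empty, since $s(y,x)=0$.

*Step 1: training prefixes rarely reach $S$.* Fix $\mathcal X$ and $z\in\mathcal X$, and let $Y\sim T_z$. Write $s=s(Y,z)$ and $s'=\#\{i:z_i\ne x_i,\ Y_i=z_i\}$. Note that $s'\le M(x,Y)$. By independence,
$$
\mathbb E\big\{(2\beta)^{-s}2^{-s'}\big\}
=\prod_{i:\,z_i\ne x_i}\Big\{\frac{\mathbb P(Y_i\ne z_i)}{2\beta}+\frac{\mathbb P(Y_i=z_i)}2\Big\}\le1.
$$
On the event $Y\in S$, we have $s>r$ and $s'\le2\Lambda$. Markov's inequality gives
$$
T_z(S)\le(2\beta)^r2^{2\Lambda}=2^{-5\Lambda}.\tag{S6}
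$$

*Step 2: exact cancellation.* In the maximum absolute row sum norm, $\|I-W\|\le2\beta$. Hence $W$ is invertible, and
$$
\|T^{-1}\|\le(1-2\beta)^{-L}\le2^{4\Lambda},
$$
where we used $1-t\ge4^{-t}$ on $[0,1/2]$. Define
$$
f=\mathbf 1_S-T^{-1}\big(\mathbf 1_{\mathcal X}\cdot T\mathbf 1_S\big).
$$
Then $Tf=0$ on $\mathcal X$, and $\|f\|_\infty\le1+2^{-\Lambda}$ by (S6). Moreover $Tf(x)=T_x(S)$, both sides being zero if $x\in\mathcal X$. By Proposition 1(i),
$$
u(x)\ge\frac{T_x(S)}{1+2^{-\Lambda}}\ge T_x(S)-2^{-\Lambda}.\tag{S7}
$$

*Step 3: the test prefix usually reaches $S$.* Fix $y$ with $M(x,y)\le2\Lambda$, and put $\epsilon=2\beta\kappa/q<1$. A union bound over the random support gives
$$
\mathbb P(y\notin S)\le N\sum_{z:\,s(y,z)\le r}\kappa^{-M(x,z)}
\le N\epsilon^{-r}\sum_z\kappa^{-M(x,z)}\epsilon^{s(y,z)}.
$$
The last sum factorizes over positions. A position with $y_i=x_i$ contributes at most $1+2\beta$. Any other position contributes at most $1+1/\kappa+2\beta\le(1+1/\kappa)(1+2\beta)$. Therefore
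$$
\mathbb P(y\notin S)\le N\,2^{7\Lambda}(q/\kappa)^r(1+1/\kappa)^{2\Lambda}e^{2\Lambda}\le Ne^{C\Lambda},
$$
because $r=7\Lambda\log2/\log\{1/(2\beta)\}$ and $7\log2<5$.

For $Y\sim T_x$, the distance $M(x,Y)$ is stochastically dominated by $\mathrm{Bin}(L,\beta)$. By Chernoff's bound, it exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}$. Thus
$$
\mathbb E\{1-T_x(S)\}\le e^{-\Lambda/3}+Ne^{C\Lambda}.
$$
Combine this with (S7) and $2^{-\Lambda}\le e^{-\Lambda/3}$. ∎

**Proof of Corollary 1.** (i) By Proposition 2, Assumption 1 holds at every $x$ with $m=L$, $\kappa=1$ and $\omega=\beta/2$. For a batch of $\lceil\varepsilon^{-4}q^Le^{-\beta L/8}\rceil$ draws, Theorem 1 gives $\mathbb E\,u(x)^2\le\varepsilon^2/2$. So $u(x)>\varepsilon$ with probability at most $1/2$.

The corpus contains $\lceil2L\log_2q\rceil$ independent batches, and $u(x)$ is at most its value for any one of them. Hence $\mathbb P\{u(x)>\varepsilon\}\le q^{-2L}$. A union bound over $x$ proves (i).

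(ii) Identify $\mathcal V$ with $\mathbb Z_q$. Uniform replacement commutes with translations, so every translate of $\mathcal X$ also has $\overline{\mathcal U}(\infty)\le\varepsilon$. A uniformly random translate contains each $z$ with probability $|\mathcal X|q^{-L}$. Theorem 2 with $\kappa=1$ gives
$$
1-\varepsilon\le2e^{-\beta L/3}+|\mathcal X|q^{-L}e^{C_1\beta L},
$$
which is (ii). The last assertion follows on taking logarithms. ∎

**Proof of Corollary 2.** We have $L^{-1}\log\{nP^*(X)\}\to R-h$ in probability. Condition on $X$. For (i), apply Theorem 1 with $m=L$ and $\omega=\beta(1-p)$. For (ii), regularity gives
$$
\mathbb P(z\in\mathcal X)\le nP^*(z)\le nP^*(X)\kappa^{-M(X,z)},
$$
so Theorem 2 applies with $N=nP^*(X)$. In each case the conditional bound tends to zero in probability. Since $0\le u\le1$, the claims follow. ∎

**Proof of Theorem 3.** If $d(x,\mathcal X)=\delta$, then $\mathcal X\subseteq\{z:M(x,z)\ge\delta\}$. Hence $\overline{\mathcal U}(\delta)\ge u(x)\ge r_L(\delta)$, and Lemma S3 gives the lower bound.

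For the upper bound, take $\mathcal X=\{z:M(x,z)\ge\delta\}$. If $\delta>cL$, then $t_L(\delta)\ge(c^2-a)L/\sigma\to\infty$ by (S1), and the bound $u\le1$ suffices.

Suppose $\delta\le cL$. Let $x'\notin\mathcal X$ and $j=M(x,x')<\delta$. On the $L-j$ positions where $x'$ agrees with $x$, use the weights attaining $r_{L-j}(\delta-j)$. Hold the other $j$ positions at their values in $x'$. All prefixes used then belong to $\mathcal X$. Tensoring with a probability law preserves the $\ell^1$ norm, so
$$
u(x')\le r_{L-j}(\delta-j)=\Phi\{t_{L-j}(\delta-j)\}+o(1).
$$
The error is uniform by Lemma S3, since $L-j\ge(1-c)L$. Finally,
$$
\sqrt{a(1-a)}\;t_{L-j}(\delta-j)=(c-a)\sqrt{L-j}-\frac{c(L-\delta)}{\sqrt{L-j}}
$$
decreases in $j$, because $c>a$. Thus $\max_{x'}u(x')\le\Phi(t_L(\delta))+o(1)$. ∎

**Proof of Theorem 4.** (i) Apply Proposition 1(i) with $L=1$ and support $\mathcal V\setminus\{v\}$. It gives $f_v$ with $\|f_v\|_\infty\le1$ and $Wf_v=\mathbf 1_{\{v\}}$. The function $f(y)=\prod_if_{x_i}(y_i)$ then has $\|f\|_\infty\le1$ and $Tf=\mathbf 1_{\{x\}}$. So $u(x)=1$ whenever $x\notin\mathcal X$.

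(ii) Choose $v$ with $\vartheta:=u_1(v)<1$. Write $W_v=A+E$, where $A$ is a linear combination of the other rows and $\|E\|_1=\vartheta$. Then $\|A\|_1\le2$. Fix $s\in(0,1)$ with $\vartheta+2s<1$, and then $\gamma\in(0,1/(2q)]$ so small that
$$
\rho:=s^{-2\gamma}(\vartheta+2s)^{1/(2q)}<1.
$$
Let $N_v(z)$ count the occurrences of $v$ in $z$, and set
$$
\mathcal X=\{z:|N_v(z)-L/q|\ge\gamma L\}.
$$
This set is nonempty, and Hoeffding's inequality gives $|\mathcal X|\le2q^Le^{-2\gamma^2L}$.

Take $x\notin\mathcal X$ and $k=N_v(x)$, so that $L/(2q)\le k<L/q+\gamma L$. In $T_x=\bigotimes_iW_{x_i}$, expand each of the $k$ factors $W_v$ as $A+E$. Both $A$ and $E$ are combinations of rows of $W$, and $A$ does not use row $v$. A term with at least $2\gamma L$ factors $A$ is therefore a combination of laws $T_z$ with $N_v(z)\le k-2\gamma L<L/q-\gamma L$. All these $z$ lie in $\mathcal X$. Bounding the remaining terms gives
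$$
u(x)\le\sum_{j<2\gamma L,\ j\le k}\binom kj2^j\vartheta^{k-j}
\le s^{-2\gamma L}(\vartheta+2s)^k\le\rho^L.
$$
Take $c_W=\min\{2\gamma^2,\log(1/\rho)\}$.

For masking, the expression minimized in $u_1(v)$ is
$$
(1-\beta)(1+\|w\|_1)+\beta\Big|1-\sum_{v'\ne v}w_{v'}\Big|.
$$
Its minimum is $\min\{1,2(1-\beta)\}$, which is less than one exactly when $\beta>1/2$. ∎

### S1.4 Proofs of propositions

**Proof of Proposition 1.** Part (i) is the Hahn–Banach formula for the distance from a point of $\ell^1(\widetilde{\mathcal X})$ to a finite-dimensional subspace.

Suppose $TP=TP'$ on $\mathcal X$. For $V\subseteq\mathcal V$, the function $f(y)=P(V\mid y)-P'(V\mid y)$ has $Tf=0$ on $\mathcal X$. Applying (i) and maximizing over $V$ gives
$$
\mathbb{TV}_x(TP,TP')\le u(x)\sup_y\mathbb{TV}_y(P,P').
$$
This proves (iv) and the upper bound in (ii).

Conversely, let $f$ attain the maximum in (i). Let $P(\cdot\mid y)$ give two fixed tokens the probabilities $\{1+f(y)\}/2$ and $\{1-f(y)\}/2$, and let $P'$ interchange them. Then $\mathbb{TV}_z(TP,TP')=|Tf(z)|$ for every $z$. This is zero on $\mathcal X$ and equals $u(x)$ at $x$, which completes (ii). Part (iii) follows from (ii) and the definition of $u$. ∎

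**Proof of Proposition 2.** In each case, $\nu_J$ is obtained by making the edits in $J$ independently. The kernel $\Psi$ perturbs the tokens not attached to any edit and concatenates the pieces. This also covers subsets of the edits. Note that $A_i\ge\omega B_i$ implies $\sum_yB_i(y)^2/A_i(y)\le1/\omega$. Let $R_i$ be $Q_0$ conditioned to differ from $x_i$, so that $R_i\le Q_0/(1-p)$.

*Replacement.* Edit $i$ redraws $x_i$ from $R_i$. The set $J$ is then exactly the set of changed positions. So the supports are disjoint, and $\kappa$-regularity gives Assumption 1(ii). The laws of the $i$th output token are
$$
A_i=(1-\beta)\mathbf 1_{\{x_i\}}+\beta Q_0,\qquad B_i=(1-\beta)R_i+\beta Q_0.
$$
They satisfy $A_i\ge\beta Q_0\ge\beta(1-p)B_i$.

*Synonym replacement.* Use the same argument with $Q_0$ uniform on the class of $x_i$. Its largest probability is at most $1/2$.

*Insertion.* Edit $i$ inserts a draw from $R_i$ before $x_i$. Read the edited string from the left. After $x_1,\dots,x_{i-1}$ have been located, the next token differs from $x_i$ exactly when $i\in J$. Hence the string determines $J$, and the supports are disjoint.

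Let $A_i$ and $B_i$ be the laws of the word placed immediately before the original token $x_i$, without and with the edit. Then
$$
A_i(y)=(1-\beta)\beta^{|y|}\prod_jQ_0(y_j).
$$
The law $B_i$ is that of the concatenation of independent draws from $A_i$, $R_i$ and $A_i$. Summing over the position of the middle token gives
$$
B_i(y)\le\frac{(1-\beta)|y|}{\beta(1-p)}A_i(y).
$$
The mean length under $B_i$ is $(1+\beta)/(1-\beta)$. Therefore
$$
\sum_y\frac{B_i(y)^2}{A_i(y)}\le\frac{1+\beta}{\beta(1-p)}\le\frac2{\beta(1-p)}.
$$

*Deletion.* Only pairs with $x_{2i-1}\ne x_{2i}$ are edited. Reading from the left, the first remaining token of each such pair shows whether it was edited, so the supports are disjoint. The output of $x_{2i-1}$ is empty with probability $\beta$ under $A_i$, and with probability one under $B_i$. Thus $A_i\ge\beta B_i$.

*Swap.* Different sets $J$ give different strings. Both $A_i$ and $B_i$ are supported on the two orders of the $i$th pair, and $A_i$ gives each order probability at least $\beta$. Thus $A_i\ge\beta B_i$. ∎
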